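# Sharp iteration bounds for the alternating semiproximal method on structured total least squares problems with bounded iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations the alternating semiproximal method of Beck, Sabach, and Teboulle can need to reach an $\varepsilon$-critical point of a regularized structured total least squares problem. The worst case is taken over all dimensions and all convex regularizers, under fixed norm bounds on the iterates and on the data entering the gradient. The answer is governed by the number $p$ of structure components. It has order $\varepsilon^{-3/2}$ for $p=1$, order $\varepsilon^{-2}/\log^2(1/\varepsilon)$ for $p=2$, and order $\varepsilon^{-2}$ for each $p\ge3$. For $p\ne2$, the worst case already occurs without a regularizer, on quartic objectives whose matrices consist of diagonal blocks and whose dimension depends on $\varepsilon$. For $p=2$, it is attained with a polyhedral regularizer, and within one logarithmic factor without a regularizer.

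**Key words.** alternating minimization, iteration complexity, lower bounds, proximal gradient methods, structured total least squares, subharmonic functions

**AMS subject classifications.** 90C26, 90C60, 65K05

## 1. Introduction

This paper concerns the regularized structured total least squares (RSTLS) problem

$$
\min_{x\in\mathbb R^n,\ y\in\mathbb R^p}\Big\{\Psi(x,y):=F(x)+\tfrac12\|A(y)x-b\|^2+\tfrac12\|y\|^2\Big\},\qquad A(y):=A+\sum_{i=1}^p y_iA_i. \tag{1}
$$

Here $A,A_1,\dots,A_p\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $F$ is proper, closed, and convex. The noise levels have been absorbed by rescaling $y$ and the data. In deblurring, $x$ is an image and $y$ corrects an uncertain blur, so that $n$ is large and $p$ is small.

Beck, Sabach, and Teboulle [5] designed the semiproximal alternating method (SPA) around this imbalance. It takes one proximal gradient step in $x$ and then minimizes exactly in $y$. For semialgebraic $F$, they proved that bounded SPA sequences converge to a critical point. Their descent estimates also imply that an $\varepsilon$-critical point is reached within $O(\varepsilon^{-2})$ iterations.

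That bound makes no use of the smallness of $p$. When $p=0$, the problem is convex and $O(\varepsilon^{-1})$ iterations suffice. One may therefore ask how much of the convex rate survives when a few structure components are added and minimized exactly. With bounded data and iterates, and with no restriction on $m$ and $n$, we show that the worst-case count has order

$$
R_p(\varepsilon):=\begin{cases}\varepsilon^{-3/2},&p=1,\\ \varepsilon^{-2}/\log^2(1/\varepsilon),&p=2,\\ \varepsilon^{-2},&p\ge3.\end{cases} \tag{2}
$$

Thus the general bound improves by a power for one component, by two logarithms for two components, and not at all for three or more. The experiments in [5] use $p=6$.

The main work lies in showing that the bilinear model alone produces this slowness. For $p\neq2$, our examples have $F=0$. Each is a quartic polynomial for which the $x$-subproblem is diagonal and the $y$-step is a weighted average. To build them, we write $\min_x\Psi(x,y)$ in terms of a Newtonian potential in $\mathbb R^4$. This lets us shape it into a long valley, which SPA is then forced to follow.

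**Outline of the paper.** Section 2 reviews earlier work, and section 3 states the main result. Section 4 proves the upper bounds for a wider class of biconvex problems. Section 5 constructs the examples. The standard facts that we use are stated in the appendix.

## 2. Worst-case bounds: Approaches and earlier work

**2.1. Rates and lower bounds.** The analysis in [5] follows the Kurdyka–Łojasiewicz approach of [1, 7]. Recent work refines the resulting rates for alternating minimization [6] and computes the relevant exponents for factorization models [15]. Such rates describe the tail of a run on a fixed instance. They do not give bounds that are uniform in the dimension.

For general nonconvex objectives, the exponent $2$ cannot be lowered for steepest descent [11, 17], for the difference-of-convex algorithm [13], or for arbitrary first-order methods in high dimension [10]. Those lower bounds use specially designed objectives, and they do not settle the question for problem (1) with $p$ fixed.

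Better complexities are known when the *total* dimension is small [20, 9, 14]; see [23] for recent fixed-dimensional results. They are obtained by algorithms that search away from the descent trajectory. Here the algorithm is SPA itself, and the total dimension is unrestricted. We know of no earlier dimension-free bound for SPA that improves on $O(\varepsilon^{-2})$, and of no matching lower bound within the class (1).

**2.2. Critical values.** The thresholds in (2) are related to Sard's theorem. A function on the plane with Lipschitz gradient has a null set of critical values [3, 8], while examples of Whitney's type [21] show that this fails in dimension three. Yomdin [22] developed the quantitative theory, and Kupka [16] showed that Sard's theorem fails for smooth functions on Hilbert space.

Our curves follow Whitney's idea of joining separated cells at many scales. Lemma 5 below is an estimate of quantitative Sard type. Its proof tracks areas of neighborhoods across scales, a device used for ultrametrics in [2]. The polyhedral example uses convex interpolation, as in [19].

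## 3. Problem formulation and the main result

**3.1. The problem model and the algorithm.** The upper bounds hold for the model

$$
\Psi(x,y)=H(x,y)+F(x)+G(y) \tag{M}
$$

of [5], provided that $H$ is also convex in $x$. Starting from $z^0=(x^0,y^0)$, SPA generates $z^k=(x^k,y^k)$ by

$$
x^{k+1}=\operatorname{prox}_{F/L_k}\Big(x^k-\frac1{L_k}\nabla_xH(z^k)\Big),\qquad
y^{k+1}=\operatorname*{argmin}_y\{H(x^{k+1},y)+G(y)\}. \tag{3}
$$

Both steps are computed exactly. For problem (1), we take $H=\frac12\|A(y)x-b\|^2$ and $G=\frac12\|y\|^2$. As in [5], we set $L_k=\|A(y^k)\|^2$ and assume that it is positive. We write

$$
\Psi_k:=\Psi(z^k),\qquad g_k:=\operatorname{dist}(0,\partial\Psi(z^k)).
$$

The iterate $z^k$ is *$\varepsilon$-critical* if $g_k\le\varepsilon$.

**Definition 1.** A run $z^0,\dots,z^K$ is *$(\varepsilon,\Lambda)$-slow* if $\|x^k\|,\|y^k\|\le\Lambda$ for $0\le k\le K$ and $g_k>\varepsilon$ for $1\le k\le K$.

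**3.2. The main result.** Let $K_p(\varepsilon,\Lambda)$ be the supremum of the lengths $K$ of $(\varepsilon,\Lambda)$-slow runs on problem (1). The supremum is over all $m,n$, all proper closed convex $F$, and all data with

$$
\|A\|,\ \|A_i\|,\ \|A^Tb\|,\ \|A_i^Tb\|\le\Lambda,\qquad i=1,\dots,p. \tag{4}
$$

Matrix norms are spectral norms. We do not bound $\|b\|$ itself: once $A^Tb$ and the $A_i^Tb$ are given, $b$ affects $\Psi$ only through an additive constant. Let $K_p^0(\varepsilon,\Lambda)$ be the same supremum restricted to $F=0$. The symbol $\asymp$ denotes equality up to positive constant factors.

**Theorem 2 (worst-case complexity).** *There is an absolute constant $\Lambda_0$ such that, for fixed $p\ge1$ and $\Lambda\ge\Lambda_0$, the following hold as $\varepsilon\to0$.*

(i) *$K_p(\varepsilon,\Lambda)\asymp R_p(\varepsilon)$.*

(ii) *If $p\ne2$, then also $K_p^0(\varepsilon,\Lambda)\asymp R_p(\varepsilon)$.*

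(iii) *$K_2^0(\varepsilon,\Lambda)\ge c\,\varepsilon^{-2}/\log^3(1/\varepsilon)$ for an absolute constant $c>0$.*

*Remark 3.* The lower bounds concern SPA, and make no claim about other algorithms. The hard instance and its starting point depend on $\varepsilon$. For $p=2$ and $F=0$, one logarithmic factor remains undetermined.

## 4. The analysis framework and upper bounds

**4.1. Methodology: A packing estimate.** We reduce the counting of iterations to a question about finite sequences in $\mathbb R^p$. In low-dimensional spaces, we also write $|\cdot|$ for the Euclidean norm.

**Definition 4.** A sequence $u_1,\dots,u_Q\in\mathbb R^p$ is *spread* if $|u_i-u_j|^2\ge|i-j|$ for all $i,j$.

**Lemma 5 (length of spread sequences).** *A spread sequence of diameter at most $D$ satisfies $Q\le D^2+1$. If $p=1$, then $Q\le D+1$. If $p=2$, then*

$$
Q\le C\,\frac{(D+2)^2}{\log^2(D+2)}
$$

*for an absolute constant $C$.*

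*Proof.* The first bound follows by comparing $u_1$ with $u_Q$. The second holds because distinct terms are at distance at least one. Now let $p=2$.

*Step 1. Extending the index to the plane.* Define

$$
d_i(z):=|z-u_i|,\qquad d(z):=\min_i d_i(z),\qquad v(z):=\min_i\{i+2d_i(z)^2\}.
$$

Suppose that $i$ attains the last minimum. For every $l$, we have $l-i\le(d_i+d_l)^2\le2d_i^2+2d_l^2$. Together with $v\le l+2d_l^2$, this gives

$$
|v(z)-l|\le2d_l(z)^2. \tag{5}
$$

Moreover, $2d_i^2\le l-i+2d_l^2\le(d_i+d_l)^2+2d_l^2$, so $d_i\le3d_l$. The function $v$ is locally Lipschitz, and $\nabla v=4(z-u_i)$ wherever it is differentiable. Hence $|\nabla v|\le12d$ almost everywhere.

*Step 2. A recursion over scales.* Let $a_N$ be the infimum of

$$
2^{-N}\big(\operatorname{area}\{d\le2^N\}\big)^{1/2}
$$

over planar spread sequences of length $4^N$. Then $a_0=\sqrt\pi$.

Fix a spread sequence of length $4^N$ and an integer $0\le j<N$, and put $r=2^j$. Divide the indices into $4^{N-j}$ consecutive blocks $I$ of length $r^2$, and let $t_I$ be the first index of $I$. Let $\chi_a:\mathbb R\to[0,1]$ be the $1$-Lipschitz function equal to one on $[-a,a]$ and to zero outside $[-a-1,a+1]$. Set

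$$
f_I:=\chi_1(d/r)\,\chi_3\big((v-t_I)/r^2\big).
$$

By (5), $f_I=1$ within distance $r$ of the points of block $I$. Each block is itself spread, so $\|f_I\|_{L^2}\ge ra_j$.

On the other hand, $|\nabla f_I|\le13d/r^2$ almost everywhere, and $f_I$ is supported in $\{d\le2r,\ |v-t_I|\le4r^2\}$. Each point lies in at most nine of these sets. Summing the Sobolev inequality (A3) over the blocks yields

$$
4^Na_j\le117\int_{\{d\le2^{j+1}\}}2^{-j}d(z)\,dz.
$$

For fixed $z$, the sum of $2^{-j}d(z)$ over those $j$ with $d(z)\le2^{j+1}$ is at most $4$. Summing over $j<N$ and taking the infimum over sequences, we obtain

$$
a_N^2\ge\frac1{468}\sum_{j<N}a_j.
$$

Since $N(N+1)/2\ge(N+1)^2/4$ for $N\ge1$, induction gives $a_N\ge(N+1)/1872$.

*Step 3. Conclusion.* Choose $N$ with $4^N\le Q<4^{N+1}$, so that $2^N\le D+1$. The $2^N$-neighborhood of the first $4^N$ terms has area at least $4^Na_N^2$ and at most $\pi(2D+1)^2$. Therefore $Q\log^2(2Q)\le C(D+2)^2$. The claim follows by treating the cases $Q\le D+2$ and $Q>D+2$ separately. $\square$

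**4.2. Counting the iterations of SPA.** We use the following hypotheses on (M).

*Assumption 1.*

(i) $F$ and $G$ are proper, closed, and convex, and $G$ is $\sigma$-strongly convex.

(ii) $H$ is $C^1$ and convex in each block separately. Its gradient is $M$-Lipschitz on $\{\|x\|\le\Lambda,\ \|y\|\le\Lambda\}$.

(iii) At each step, $\nabla_xH(\cdot,y^k)$ is $L_k$-Lipschitz, with $0<L_k\le M$.

For problem (1),

$$
\nabla_xH=A(y)^TA(y)x-A(y)^Tb,\qquad \partial_{y_i}H=\langle A_ix,A(y)x\rangle-\langle x,A_i^Tb\rangle.
$$

Under (4), every $(\varepsilon,\Lambda)$-slow run therefore satisfies Assumption 1, with $\sigma=1$ and with $M$ depending only on $p$ and $\Lambda$.

**Theorem 6 (upper bound).** *Under Assumption 1, every $(\varepsilon,\Lambda)$-slow run with $0<\varepsilon\le1/2$ has length $K\le CR_p(\varepsilon)$, where $C$ depends only on $M,\sigma,\Lambda$.*

*Proof. Step 1. Descent.* For $k\ge1$, write $\Delta x=x^k-x^{k-1}$, $\Delta y=y^k-y^{k-1}$, and $L=L_{k-1}$. The optimality conditions for (3), together with (A1), show that

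$$
\big(-L\Delta x+\nabla_xH(z^k)-\nabla_xH(z^{k-1}),\ 0\big)\in\partial\Psi(z^k).
$$

Thus $g_k\le2L\|\Delta x\|+M\|\Delta y\|\le6M\Lambda$. By the Cauchy–Schwarz inequality and (A2),

$$
\Psi_{k-1}-\Psi_k\ge g_k^2/C_1\quad(k\ge2),\qquad C_1:=8M+2M^2/\sigma. \tag{6}
$$

*Step 2. Comparing two arbitrary iterates.* For $k\ge1$, put

$$
\eta^k:=-\nabla_yH(z^k)\in\partial G(y^k),\qquad w^k:=y^k+\eta^k/M\in\mathbb R^p.
$$

Then $|w^k-w^l|\le\|y^k-y^l\|+\|z^k-z^l\|\le5\Lambda$.

By (A1), the convex function $\Psi(\cdot,y^k)$ has a subgradient of norm $g_k$ at $x^k$. Hence $\Psi_k\le\Psi(x^l,y^k)+2\Lambda g_k$. Smoothness of $H$ and convexity of $G$ give

$$
\Psi(x^l,y^k)-\Psi_l\le\frac M2\|y^k-y^l\|^2+\langle\eta^k-\eta^l,y^k-y^l\rangle\le\frac M2|w^k-w^l|^2.
$$

Consequently,

$$
\Psi_k-\Psi_l\le2\Lambda g_k+\frac M2|w^k-w^l|^2,\qquad1\le k,l\le K. \tag{7}
$$

*Step 3. Extracting a spread sequence.* Fix $0<\delta\le6M\Lambda$, and set

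$$
I_\delta:=\{1\le k\le K:\delta<g_k\le2\delta\},\qquad q:=\lceil8\Lambda C_1/\delta\rceil.
$$

Select every $q$th element of $I_\delta$, starting with the first. This gives indices $k_1<\dots<k_Q$, with $\#I_\delta\le qQ$. For $i<j$, inequality (6) yields $\Psi_{k_i}-\Psi_{k_j}\ge8\Lambda\delta(j-i)$. By (7),

$$
|w^{k_i}-w^{k_j}|^2\ge\frac{8\Lambda\delta}{M}(j-i).
$$

After rescaling, these points form a spread sequence of diameter at most $C\delta^{-1/2}$. Lemma 5 bounds $\#I_\delta$ by a constant times

$$
\delta^{-3/2}\quad(p=1),\qquad\delta^{-2}/\log^2(2+1/\delta)\quad(p=2),\qquad\delta^{-2}\quad(p\ge3).
$$

Summing over $\delta=2^i\varepsilon\le6M\Lambda$, $i\ge0$, proves the theorem. $\square$

## 5. Hard instances and lower bounds

In this section, $c$ and $C$ denote positive absolute constants that may change from line to line. Until section 5.5, we assume $p\in\{1,2,3\}$, and we identify $\mathbb R^p\subset\mathbb R^3\subset\mathbb R^4$ by appending zero coordinates.

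**5.1. A family of curves.** For a curve $\gamma:[0,T]\to\mathbb R^p$, define

$$
\omega(r):=\sup\{|t-t'|:|\gamma(t)-\gamma(t')|\le r\}.
$$

We need long curves for which this modulus is small.

**Lemma 7.** *For every integer $N\ge2$, there are numbers $0<\ell\le\min\{1,T\}$ and a smooth curve $\gamma:[0,T]\to\mathbb R^p$ such that*

$$
|\gamma|\le1,\qquad|\gamma'|\le1,\qquad|\gamma^{(i)}|\le C\ell^{1-i}\quad(1\le i\le5), \tag{8}
$$

$$
|\gamma(t)-\gamma(t')|\ge\tfrac14\min\{\ell,|t-t'|\}. \tag{9}
$$

*If $p=1$, then $\ell=T=1$. In the other cases, for all $r\ge\ell$,*

$$
\begin{array}{llll}
p=2:&\ell\asymp2^{-N},&T\asymp2^N,&\omega(r)\le CN^2Tr^2,\\[2pt]
p=3:&\ell\asymp(2/5)^N,&T\asymp(16/5)^N,&\omega(r)\le CTr^\alpha,
\end{array} \tag{10}
$$

*where $\alpha:=\log8/\log(5/2)>2$.*

*Proof.* For $p=1$, take $\gamma(t)=t$. Let $p\in\{2,3\}$.

*Step 1. Stretching a Hilbert path.* For $j\ge0$, put $\delta_j=\max\{1,2^j/N\}$ if $p=2$, and $\delta_j=(5/2)^j$ if $p=3$. Define

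$$
\tau(a):=\sum_{i=1}^a\delta_{\operatorname{ord}_2i},\qquad0\le a<2^N,
$$

where $\operatorname{ord}_2i$ is the exponent of $2$ in $i$. The number $\tau(2^N-1)=\sum_{j<N}2^{N-1-j}\delta_j$ has order $2^N$ if $p=2$, and order $(5/2)^N$ if $p=3$.

List the points of $\{0,\dots,2^N-1\}^p$ in Hilbert order (see the appendix). Apply $\tau$ to each coordinate and join consecutive points. Let $P$ be the resulting polygon, parametrized by arclength. The length $S_j$ of the part of $P$ that corresponds to a dyadic cube of side $2^j$ satisfies

$$
S_0=0,\qquad S_{j+1}=2^pS_j+(2^p-1)\delta_j.
$$

Thus $2^{pj}-1\le S_j\le C2^{pj}$. We claim that, for $0\le j\le N$,

$$
|P(t)-P(t')|_\infty<\delta_j\quad\Longrightarrow\quad|t-t'|\le2\delta_j+3S_j\le C2^{pj}. \tag{11}
$$

The piecewise affine map sending $\tau(a)$ to $\lfloor a/2^j\rfloor$ is $1/\delta_j$-Lipschitz. Applied coordinatewise, it collapses each stretched cube of level $j$ to a vertex, and it sends $P$ onto a self-avoiding lattice path. Two points of such a path at sup-distance less than one lie on one edge or on two consecutive edges, and the arc between them contains at most one vertex.

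It follows that, between $t$ and $t'$, the polygon consists of a straight piece, a piece within one cube, and another straight piece. Some of these may be empty. The displacement vectors $e,e'$ of the straight pieces are orthogonal or equally directed. Hence $|e|+|e'|\le2|e+e'|_\infty\le2(\delta_j+S_j)$, which proves (11). For $j=0$, the same description shows that, for all $t,t'$,

$$
|P(t)-P(t')|\ge\min\{1,|t-t'|/\sqrt2\}. \tag{12}
$$

*Step 2. Smoothing.* For $t\in[0,S_N-1/8]$, let $\widetilde P(t)$ be the average of $P(t+\cdot)$ against a fixed smooth probability density supported in $[0,1/8]$. Then $|\widetilde P-P|\le1/8$ and $|\widetilde P'|\le1$, and the derivatives of orders one to five are bounded by $C$.

If $|t-t'|\le3/4$, the averages between $t$ and $t'$ involve at most one corner. There $\widetilde P'$ is a convex combination of two fixed orthogonal unit vectors, so $|\widetilde P(t)-\widetilde P(t')|\ge|t-t'|/\sqrt2$. If $|t-t'|>3/4$, then (12) gives $|\widetilde P(t)-\widetilde P(t')|\ge1/4$.

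Now suppose that $|\widetilde P(t)-\widetilde P(t')|\le r$, where $r\ge1$. Take the least $j$ with $\delta_j\ge2r$. Then $|t-t'|\le C2^{pj}$, by (11) if $j\le N$ and trivially otherwise. This is at most $CN^2r^2$ if $p=2$, and at most $Cr^\alpha$ if $p=3$.

All assertions follow on setting $\ell=1/(2\tau(2^N-1))$, $T=\ell(S_N-1/8)$, and $\gamma(t)=\ell\widetilde P(t/\ell)$. $\square$

We associate with this curve the small parameter

$$
h:=2^{-N}\quad(p=1),\qquad h:=\frac1{N^3T}\quad(p=2),\qquad h:=\frac1T\quad(p=3). \tag{13}
$$

Put $\ell_j=2^j\ell$ and $\omega_j=\omega(14\ell_j)$. Let $J\ge1$ be the least positive integer with $\ell_J\ge1$, so that $\ell_J\le2$. From (10), we obtain

$$
h\sum_{j=0}^J\frac{\omega_j}{\ell_j^2}\le C,\qquad\Big(\frac h\ell\Big)^2\log\frac1h\to0\quad(N\to\infty). \tag{14}
$$

Indeed, for $p=2$ the sum has $O(N)$ terms of size $O(N^2T)$, and for $p=3$ it is dominated by a geometric sum of size $O(T)$. The ratio $h/\ell$ has order $2^{-N}$, $N^{-3}$, and $(25/32)^N$ in the three cases.

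We also need coordinates near the curve. Let $\Gamma=\gamma([0,T])$ and $\Gamma_0=\gamma([T/4,3T/4])$. For $s\in\mathbb R^3$, let $t(s)$ be the least parameter of a nearest point of $\Gamma$. This function is lower semicontinuous, and hence measurable. Put

$$
V(s):=\tfrac12\operatorname{dist}(s,\Gamma)^2,\qquad U_a:=\{s\in\mathbb R^3:\operatorname{dist}(s,\Gamma_0)<a\ell\}.
$$

For a sufficiently small absolute constant $\rho>0$, both $t$ and $V$ are smooth on $U_{3\rho}$, and there

$$
\begin{gathered}
|\nabla^it|\le C\ell^{1-i}\quad(1\le i\le4),\qquad|\nabla^iV|\le C\ell^{2-i}\quad(0\le i\le4),\\
|\nabla t|\ge c,\qquad|\nabla V|=\sqrt{2V},\qquad\nabla V\perp\nabla t.
\end{gathered} \tag{15}
$$

To check this, rescale to $\ell=1$, and let $|s-\gamma(t_0)|<3\rho$ with $t_0\in[T/4,3T/4]$. By (9), every nearest parameter lies within $24\rho$ of $t_0$. On that interval, the second derivative of $\frac12|s-\gamma(\cdot)|^2$ lies in $[1/32,2]$, because $1/4\le|\gamma'|\le1$ and $\rho$ is small. The nearest parameter is therefore unique. The implicit function theorem, applied to $\langle s-\gamma(t),\gamma'(t)\rangle=0$, gives

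$$
\nabla t=\frac{\gamma'(t)}{|\gamma'(t)|^2-\langle s-\gamma(t),\gamma''(t)\rangle},\qquad\nabla V=s-\gamma(t).
$$

These formulas and (8) imply (15). They also show that both gradients lie in $\mathbb R^p$ when $s\in\mathbb R^p$.

We set $U:=U_\rho\cap\mathbb R^p$. Every $y\in U$ satisfies $|y|\le2$.

**5.2. Diagonal instances and Newtonian potentials.** Consider nodes $\zeta_j=(s_j,r_j)\in\mathbb R^3\times\mathbb R$ with $r_j\ne0$, and weights $\beta_j>0$, for $j=1,\dots,n$. With $m=4n$ and $e_4$ the last coordinate vector of $\mathbb R^4$, define

$$
F=0,\qquad A(y)x=\big(x_j(\zeta_j-y)\big)_{j=1}^n,\qquad b=\big((\beta_j/r_j)e_4\big)_{j=1}^n. \tag{16}
$$

After reordering the rows, each matrix is a stack of four diagonal matrices. Simultaneously diagonalizable blocks are also typical of deblurring with periodic or reflexive boundary conditions [4].

We have $\|A\|=\max_j|\zeta_j|$, $\|A_i\|=1$, $A^Tb=\beta$, and $A_i^Tb=0$. With $q_j(y):=|\zeta_j-y|^2$,

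$$
\Psi(x,y)=\tfrac12|y|^2+\sum_j\big(\tfrac12q_j(y)x_j^2-\beta_jx_j\big)+\tfrac12\|b\|^2,\qquad\|A(y)\|^2=\max_jq_j(y).
$$

This is a coercive quartic polynomial. Its minimizer in $x$ and the corresponding value are

$$
\xi(y):=\Big(\frac{\beta_j}{q_j(y)}\Big)_{j=1}^n,\qquad\phi(y):=\tfrac12|y|^2-\frac12\sum_j\frac{\beta_j^2}{|\zeta_j-y|^2}+\tfrac12\|b\|^2. \tag{17}
$$

The kernel in (17) is the Newtonian kernel of $\mathbb R^4$. We use this fact to make $\phi$ a valley along $\Gamma$, while $\xi$ stays bounded but moves rapidly.

**Proposition 8 (realization of a valley).** *There is an absolute constant $C_0\ge1$ with the following property. Fix $\nu\in(0,1]$, and put $\kappa=\nu h$. For all sufficiently large $N$, there are nodes and weights such that:*

(a) *$3\le\max_j|\zeta_j|\le4$ and $\|\beta\|\le C_0$. For $y\in U$, we have $\min_jq_j(y)\ge h^2$ and $\|\xi(y)\|\le C_0$.*

(b) *If $y,y'\in U$ and $h\le|y-y'|\le2h$, then $\|\xi(y)-\xi(y')\|\ge1/C_0$.*

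(c) *With $\theta:=\phi-V$, we have $|\nabla\theta|\le C_0\kappa$ and $|\nabla\phi|\ge\kappa/C_0$ on $U$.*

*Proof. Step 1. Decomposing the target by scale.* We construct smooth functions $f_0,\dots,f_J$ on $\mathbb R^3$ and numbers $a_j\ge0$ with

$$
\sum_jf_j=V-\kappa t\ \text{ on }U_\rho,\qquad|\nabla^if_j|\le a_j\ell_j^{2-i}\quad(0\le i\le4),\qquad\sum_ja_j\le C. \tag{18}
$$

Put $t_0=t$ and $t_{J+1}=0$. For $1\le j\le J$, let $t_j$ be the convolution of $t$ with a standard mollifier of radius $\ell_j$.

Suppose that $\operatorname{dist}(s,\Gamma)\le3\ell_j$. For $|s'-s|\le2\ell_j$, the point $\gamma(t(s'))$ lies within $7\ell_j$ of $s$. Thus $t$ oscillates by at most $\omega_j$ on this ball. For $1\le j<J$, it follows that

$$
|\nabla^i(t_j-t_{j+1})(s)|\le C\omega_j\ell_j^{-i},\qquad0\le i\le4.
$$

The same estimate holds for $j=J$, because $0\le t\le T=\omega_J$. It holds for $j=0$ on $U_{3\rho}$, by (15) and $\omega_0\ge\ell$.

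Choose smooth cutoffs $\chi_j$ with $|\nabla^i\chi_j|\le C\ell_j^{-i}$ for $i\le4$, as follows. The function $\chi_0$ equals one on $U_\rho$ and has support in $U_{3\rho}$. For $j\ge1$, the function $\chi_j$ equals one within distance $\ell_j$ of $\Gamma$ and vanishes beyond distance $3\ell_j$. Set

$$
f_0:=\chi_0\big(V-\kappa(t_0-t_1)\big),\qquad f_j:=-\kappa\chi_j(t_j-t_{j+1})\quad(j\ge1).
$$

The sum telescopes on $U_\rho$. By (14), we obtain (18) with $a_j=C(\mathbf1_{j=0}+h\omega_j/\ell_j^2)$.

*Step 2. A subharmonic extension.* Write $\zeta=(s,r)\in\mathbb R^3\times\mathbb R$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Define

$$
u_j(s,r):=\psi(r/\ell_j)\Big(f_j(s)-\frac{r^2}2\Delta f_j(s)\Big).
$$

For $|r|\le\ell_j/2$, the Laplacian of $u_j$ in $\mathbb R^4$ equals $-\frac12r^2\Delta^2f_j$. For $\ell_j/2\le|r|\le\ell_j$, it is bounded by $Ca_j$. Hence

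$$
\Big|\Delta\sum_ju_j\Big|\le\mu_1(r):=C\sum_ja_j(r/\ell_j)^2\,\psi\big(r/(2\ell_j)\big).
$$

Put $\mu(r):=\mu_1(r)+\psi(r/h-2)$. The added term is supported in $[h,3h]$ and will give property (b). For large $N$, the function $\mu$ is supported in $[-4,4]$, and

$$
\int_{\mathbb R}\frac{\mu(r)}{|r|}\,dr\le C,\qquad\mu(r)\le C\frac{r^2}{\ell^2}\quad\text{for }|r|<h. \tag{19}
$$

Let $\Phi''=\mu$ with $\Phi(0)=\Phi'(0)=0$, and set

$$
u(s,r):=\sum_ju_j(s,r)+\Phi(r)+\tfrac12(3r^2-|s|^2).
$$

The last term is harmonic. Therefore

$$
\psi(r/h-2)\le\Delta u\le2\mu(r),\qquad u(y,0)=V(y)-\kappa t(y)-\tfrac12|y|^2\quad(y\in U). \tag{20}
$$

By (18) and (19), we also have $|u|+|\nabla u|\le C$ on $\{|\zeta|\le4\}$.

*Step 3. Passing to a positive measure.* Fix a smooth cutoff $X:\mathbb R^4\to[0,1]$ that equals one for $|\zeta|\le3$ and zero for $|\zeta|\ge4$. Let $\Sigma=\{3\le|\zeta|\le4\}$, and define

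$$
2\pi^2\varrho:=\Delta(Xu)+C_2\mathbf1_\Sigma.
$$

The function $\Delta(Xu)-X\Delta u$ is supported in $\Sigma$ and bounded by $C$. For a sufficiently large absolute constant $C_2$, we thus have

$$
X\Delta u+\mathbf1_\Sigma\le2\pi^2\varrho\le2\mu(r)\mathbf1_{\{|\zeta|\le4\}}+C\mathbf1_\Sigma. \tag{21}
$$

In particular, $\varrho\ge0$ and $\int\varrho\le C$. The potential of the uniform shell is constant on $\{|\zeta|<3\}$. By (A4) and (20),

$$
\tfrac12|y|^2-\frac12\int\frac{\varrho(\zeta)}{|\zeta-y|^2}\,d\zeta=V(y)-\kappa t(y)+\text{constant},\qquad y\in U. \tag{22}
$$

Since $\int_{\mathbb R^3}(|s|^2+r^2)^{-2}ds=\pi^2/|r|$, estimates (19) and (21) give

$$
\int\frac{\varrho(\zeta)}{|\zeta-y|^4}\,d\zeta\le C,\qquad y\in U. \tag{23}
$$

*Step 4. Removing a slab.* Let $Z=\{|\zeta|<3,\ |r|<h\}$ and $\Omega=\{|\zeta|\le4\}\setminus Z$. The set $\Omega$ is compact and has distance at least $h$ from $U$. By (19) and (14), restricting the integral in (22) to $\Omega$ changes its gradient by at most

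$$
C\int_Z\frac{r^2}{\ell^2|\zeta-y|^3}\,d\zeta\le\frac C{\ell^2}\int_0^hr^2\log\frac1r\,dr\le C\frac{h^3}{\ell^2}\log\frac1h=o(h). \tag{24}
$$

Next, let $y,y'$ be as in (b), and consider the cylinder $|s-y|\le h/4$, $3h/2\le r\le5h/2$. It lies in $\Omega$ and has volume of order $h^4$. On it, $2\pi^2\varrho\ge1$ by (20). Also, $|\zeta-y'|^2-|\zeta-y|^2\ge h^2/2$, while both squared distances are at most $12h^2$. Hence

$$
\int_\Omega\Big(\frac1{|\zeta-y|^2}-\frac1{|\zeta-y'|^2}\Big)^2\varrho(\zeta)\,d\zeta\ge c. \tag{25}
$$

*Step 5. Discretization.* Partition $\Omega$ into finitely many small Borel cells, each contained in $\Sigma$ or disjoint from it. In every cell of positive $\varrho$-mass, choose a node with $r_j\ne0$, and let $\beta_j^2$ be the mass of the cell.

For fixed $N$, the kernels above and their $y$-gradients are uniformly continuous for $\zeta\in\Omega$ and $y,y'\in\overline U$. The discrete sums therefore converge uniformly to the integrals over $\Omega$ as the partition is refined. For a sufficiently fine partition, (21) and (23) give (a), and (25) gives (b). Moreover, (22) and (24) give

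$$
\sup_U|\nabla\theta+\kappa\nabla t|=o(h).
$$

Since $\nu$ is fixed, this error is $o(\kappa)$. Property (c) follows from $c\le|\nabla t|\le C$ and $\nabla V\perp\nabla t$. None of the constants depends on $\nu$. $\square$

**5.3. SPA follows the valley.** Monotonicity of $\Psi_k$ does not keep the iterates in the valley, because the total descent can be much larger than the height of the walls. We show instead that the height of the iterates above the valley floor stays small.

**Proposition 9 (slow runs without a regularizer).** *For a suitable absolute constant $\nu$ and all sufficiently large $N$, the instance of Proposition 8 has a run of SPA of length $K\ge cT/h^3$ whose iterates are bounded by $C$ and satisfy $g_k\ge ch^2$ for $1\le k\le K$.*

*Proof.* Enlarge $C_0$ so that $|\nabla t|\le C_0$ on $U$. Put $\eta=1/(96C_0)$, and require $4C_0\nu\le\eta^2/2$. One further absolute restriction on $\nu$ appears in Step 2, and until then no constant depends on $\nu$. Take $N$ so large that Proposition 8 applies and $3h<\rho\ell$.

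Define the nonnegative quantities

$$
E_k:=\Psi_k-\phi(y^k)=\frac12\sum_jq_j(y^k)\big(x_j^k-\xi_j(y^k)\big)^2,\qquad W_k:=E_k+V(y^k)=\Psi_k-\theta(y^k).
$$

Call an index $k\ge1$ *regular* if $y^k\in U$ and $W_k\le2\eta^2h^2$.

*Step 1. Estimates at a regular index.* By (a),

$$
1\le L_k\le36,\qquad\|x^k-\xi(y^k)\|\le\sqrt{2E_k}/h\le2\eta. \tag{26}
$$

In particular, $z^k$ is bounded by an absolute constant. Let $\Pi$ denote the projection of $\mathbb R^4$ onto $\mathbb R^p$. Then

$$
\nabla_y\Psi(x,y)=y+\sum_jx_j^2\,\Pi(y-\zeta_j).
$$

This vector vanishes at $(x^k,y^k)$ and equals $\nabla\phi(y^k)$ at $(\xi(y^k),y^k)$. Subtracting and applying the Cauchy–Schwarz inequality gives

$$
|\nabla\phi(y^k)|\le\sqrt{2E_k}\,\|x^k+\xi(y^k)\|\le C\sqrt{E_k}.
$$

By (c) and (15), both $\kappa$ and $\sqrt{2V(y^k)}$ are at most $C|\nabla\phi(y^k)|$. Thus $\kappa^2+W_k\le CE_k$. Moreover,

$$
g_k^2=\sum_jq_j(y^k)^2\big(x_j^k-\xi_j(y^k)\big)^2
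$$

lies between $2h^2E_k$ and $72E_k$. We conclude that

$$
ch\max\{\kappa,\sqrt{W_k}\}\le g_k\le12\eta h. \tag{27}
$$

The $x$-step has length $g_k/L_k$, so (A2) yields

$$
\Psi_k-\Psi_{k+1}\ge\tfrac12g_k\|x^{k+1}-x^k\|\ge\tfrac12\|x^{k+1}-x^k\|^2. \tag{28}
$$

For $k\ge1$, we have $y^k=Y(x^k)$, where

$$
Y(x)=\frac{\sum_jx_j^2\,\Pi\zeta_j}{1+\|x\|^2},\qquad\partial_jY(x)=\frac{2x_j(\Pi\zeta_j-Y(x))}{1+\|x\|^2}.
$$

Since $|Y|\le4$, the map $Y$ is $8$-Lipschitz. Hence, at a regular index,

$$
|y^{k+1}-y^k|\le96\eta h\le h. \tag{29}
$$

*Step 2. Moving a distance $h$.* Suppose that $a\ge1$ satisfies

$$
W_a\le\eta^2h^2,\qquad t(y^a)\in[T/4,3T/4]. \tag{30}
$$

Then $\operatorname{dist}(y^a,\Gamma_0)\le h$, so the closed ball $B\subset\mathbb R^p$ of radius $2h$ about $y^a$ lies in $U$. By (c), whenever $y^k,y^l\in B$,

$$
W_l\le W_k-(\Psi_k-\Psi_l)+4C_0\nu h^2. \tag{31}
$$

Let $e>a$ be the first index with $|y^e-y^a|\ge h$. By (29), (31), and monotonicity of $\Psi_k$, induction shows that every index from $a$ to $e$ is regular and has $y^k\in B$. The index $e$ is finite. Otherwise, (27) and (28) would decrease the nonnegative function $\Psi$ by a fixed amount at every step.

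By (b) and (26),

$$
\sum_{k=a}^{e-1}\|x^{k+1}-x^k\|\ge\|x^e-x^a\|\ge\frac1{C_0}-4\eta\ge\frac1{2C_0}. \tag{32}
$$

On the other hand, (31) and $W_e\ge0$ give $\Psi_a-\Psi_e\le h^2$. Combining this with (28), (32), and the Cauchy–Schwarz inequality, we obtain

$$
e-a\ge\frac1{8C_0^2h^2}. \tag{33}
$$

We claim that $W_e\le\eta^2h^2$. If $W_k\le\eta^2h^2/2$ for some $a\le k<e$, this follows from (31). Otherwise, (27) gives $g_k\ge c\eta h^2$ for all such $k$. Then (28) and (32) imply $\Psi_a-\Psi_e\ge c_3h^2$, where $c_3>0$ is absolute. We now fix $\nu$ so that also $4C_0\nu\le c_3$. Inequality (31) then gives $W_e\le W_a$, which proves the claim.

Finally, $|t(y^e)-t(y^a)|\le2C_0h$.

*Step 3. Starting and repeating.* Take $y^0=\gamma(T/2)$ and $x^0=\xi(y^0)$. Then $x^1=x^0$ and $\Psi_0=\theta(y^0)$. The function $\Psi(x^0,\cdot)$ is $1$-strongly convex, and its gradient at $y^0$ is $\nabla\phi(y^0)=\nabla\theta(y^0)$. Consequently,

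$$
|y^1-y^0|\le C_0\kappa\le h,\qquad W_1\le\theta(y^0)-\theta(y^1)\le C_0\kappa h\le\eta^2h^2.
$$

Also $|t(y^1)-T/2|\le C_0h$. Since $T/h\to\infty$, condition (30) holds at $a=1$ for large $N$.

We can repeat Step 2, with $e$ as the new starting index, as long as $t(y^e)$ remains in $[T/4,3T/4]$. This allows at least $cT/h$ repetitions. By (33), they contain at least $cT/h^3$ iterations, all of them regular. Estimates (26) and (27) complete the proof. $\square$

**5.4. Two components and a polyhedral regularizer.** For $p=2$, the sum over scales in (14) costs one logarithm. A regularizer removes this loss, because it lets us prescribe the iterates directly.

**Proposition 10.** *Let $p=2$. For all sufficiently large $N$, there are a number $\delta\asymp2^{-N}N^{-2}$ and an instance of (1) with $m=2$, $n=3$, and polyhedral $F$ such that the following holds. The data satisfy (4) with $\Lambda=1$, and SPA has a $(\delta/32,1)$-slow run of length $K\ge c/(N^2\delta^2)$.*

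*Proof. Step 1. The data.* Write $x=(u,x_3)$ with $u\in\mathbb R^2$, and take

$$
A(y)x=(\langle y,u\rangle,x_3),\qquad b=(1,0).
$$

The $y$-step returns $Y(u)=u/(1+|u|^2)$, and $\|A(Y(u))\|=1$. With $\Theta(u):=1/(2+2|u|^2)$, we have

$$
\nabla_xH\big((u,0),Y(u)\big)=(\nabla\Theta(u),0).
$$

The eigenvalues of $\nabla^2\Theta(u)$ are $-(1+|u|^2)^{-2}$ and $(3|u|^2-1)(1+|u|^2)^{-3}$. Both are at most $-1/2$ when $|u|\le1/4$.

*Step 2. The intended iterates.* Take the planar curve of Lemma 7. For an absolute constant $\nu\in(0,1]$ to be chosen below, put

$$
\delta=\nu\ell/N^2,\qquad K=\lfloor T/\delta\rfloor,\qquad u^k=\tfrac14\gamma(k\delta)\quad(0\le k\le K).
$$

Define

$$
B(t):=\nabla\Theta(\gamma(t)/4)-\gamma(t)/4,\qquad d_k:=B(k\delta)-B((k-1)\delta)\quad(1\le k\le K).
$$

Concavity of $\Theta$ gives $\langle d_k,u^k-u^{k-1}\rangle\le-|u^k-u^{k-1}|^2$. By (9), it follows that $|d_k|\ge\delta/16$. Since $|B'|\le C$ and $|B''|\le C/\ell$,

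$$
|d_j-d_k|\le C\delta\min\{1,|j-k|\delta/\ell\}.
$$

Set $v_1=0$ and $v_{k+1}=v_k+\langle d_k,u^{k+1}-u^k\rangle$. For distinct $k,l\in\{1,\dots,K\}$, put $\tau=|k-l|\delta$. Summing the increments between $k$ and $l$ gives

$$
|v_l-v_k-\langle d_k,u^l-u^k\rangle|\le C\nu N^{-2}\tau\min\{\ell,\tau\}\le C\nu|u^l-u^k|^2. \tag{34}
$$

For $\tau\le\ell$, the last inequality follows from (9). For $\tau>\ell$, the distance $r=|\gamma(k\delta)-\gamma(l\delta)|$ is at least $\ell/4$, and (10) gives $\tau\le\omega(4r)\le CN^2r^2/\ell$, as required. We fix $\nu$ so that the last coefficient $C\nu$ in (34) is at most $1/8$.

*Step 3. The regularizer.* Define affine functions

$$
F_k(u):=v_k-\Theta(u^k)+\langle d_k-\nabla\Theta(u^k),u-u^k\rangle,\qquad1\le k\le K.
$$

Let $F(x)=\max_kF_k(u)$ on $[-1,1]^3$, and $F=+\infty$ elsewhere. Strong concavity of $\Theta$ and (34) imply

$$
F_l(u^l)-F_k(u^l)\ge\big(\tfrac14-\tfrac18\big)|u^l-u^k|^2>0\qquad(k\ne l).
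$$

Thus, for $1\le k\le K$, the function $F$ is differentiable at $(u^k,0)$, with

$$
\nabla F(u^k,0)=\big(d_k-\nabla\Theta(u^k),0\big)=\big(u^{k-1}-\nabla\Theta(u^{k-1})-u^k,0\big).
$$

This is the optimality condition for the proximal step in (3) with $L_{k-1}=1$. Starting from $((u^0,0),Y(u^0))$, SPA therefore generates $z^k=((u^k,0),Y(u^k))$ for $k\le K$, and $g_k=|d_k|\ge\delta/16$. Finally, $K\asymp1/(\ell\delta)\asymp1/(N^2\delta^2)$. $\square$

**5.5. Proof of the main result and consequences.**

*Proof of Theorem 2.* The upper bounds follow from Theorem 6 and $K_p^0\le K_p$.

Choose $\Lambda_0>4$ strictly larger than the absolute bounds on the data and iterates in Propositions 8 and 9. Let $p\le3$. Given a small $\varepsilon$, take the largest $N$ for which the lower bound $ch^2$ on $g_k$ in Proposition 9 exceeds $\varepsilon$. Consecutive values of $h$ are comparable, so $h^2\asymp\varepsilon$ and $N\asymp\log(1/\varepsilon)$. By (13),

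$$
\frac T{h^3}=h^{-3}\quad(p=1),\qquad\frac T{h^3}=N^{-3}h^{-4}\quad(p=2),\qquad\frac T{h^3}=h^{-4}\quad(p=3).
$$

For $p>3$, append zero structure matrices to the instance with $p=3$. This proves (ii), (iii), and the cases $p\ne2$ of (i).

For $p=2$, apply Proposition 10 with the largest $N$ such that $\delta/32\ge\varepsilon$. Then $\delta\asymp\varepsilon$ and $N\asymp\log(1/\varepsilon)$, which gives the remaining lower bound. $\square$

The unregularized examples carry over to the constrained and penalized models of [5, section 2.2].

**Corollary 11 (other regularizers).** *Fix a small $\varepsilon$, and consider the instance with $F=0$ and its slow run from the preceding proof. The same data and starting point give an $(\varepsilon,\Lambda_0)$-slow run of the same length in each of the following cases.*

(i) *$F$ is the indicator of a closed convex set containing $\{\|x\|\le\Lambda_0\}$.*

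(ii) *$F=\lambda f$, where $f$ is any finite convex function and $\lambda>0$ is sufficiently small, depending on $f$ and $\varepsilon$. This includes Tikhonov, $\ell_1$, and total variation penalties.*

*Proof.* In case (i), the constraint is inactive throughout the run. In case (ii), the subgradients of $f$ are bounded on bounded sets. As $\lambda\to0$, the proximal maps in (3) therefore converge locally uniformly to the identity. The finitely many iterates and residuals $g_k$ converge to their values for $F=0$, and the strict inequalities persist. $\square$

*Remark 12.* The examples also limit the estimate $\|z^k-z^*\|\le Ck^{-\gamma}$ of [5, Remark 10], where $z^*$ is the limit of the sequence. Take $p=1$, and let $F$ be the indicator of $\{\|x\|\le\Lambda_0\}$. Both blocks of the entire sequence are then bounded by $\Lambda_0$, and the sequence converges by [5, Theorem 13]. By (32), however, there are indices $e>a\ge ch^{-3}$ with $\|x^e-x^a\|\ge1/(2C_0)$. One of these two iterates is at distance at least $1/(4C_0)$ from $z^*$. Since $h$ can be arbitrarily small, no bound on $\|z^k-z^*\|$ that tends to zero holds uniformly in the dimension, even with one structure component.

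## Appendix A. Standard facts

**A.1. Subdifferentials and descent.** Under Assumption 1, the limiting subdifferential of (M) is

$$
\partial\Psi(x,y)=\big(\nabla_xH(x,y)+\partial F(x)\big)\times\big(\nabla_yH(x,y)+\partial G(y)\big), \tag{A1}
$$

and, whenever $\Psi_k$ is finite, the iterates (3) satisfy

$$
\Psi_k-\Psi_{k+1}\ge\frac{L_k}2\|x^{k+1}-x^k\|^2+\frac\sigma2\|y^{k+1}-y^k\|^2. \tag{A2}
$$

See [5, Proposition 12, Lemma 11, and (18)].

**A.2. Analytic and combinatorial tools.** Every compactly supported Lipschitz function $f$ on $\mathbb R^2$ satisfies the Sobolev inequality [12, section 5.6]

$$
\|f\|_{L^2}\le\|\nabla f\|_{L^1}. \tag{A3}
$$

Every compactly supported $C^2$ function $f$ on $\mathbb R^4$ has the representation [12, section 2.2]

$$
f(z)=-\frac1{4\pi^2}\int_{\mathbb R^4}\frac{\Delta f(\zeta)}{|\zeta-z|^2}\,d\zeta. \tag{A4}
$$

The potential of a uniform spherical shell is radial and harmonic in the enclosed ball, and is therefore constant there.

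For $p=2,3$, the *Hilbert order* lists $\{0,\dots,2^N-1\}^p$ so that consecutive points are at distance one and the points of each dyadic subcube $2^ja+\{0,\dots,2^j-1\}^p$ appear consecutively [18, Chapter 2].
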